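# Kriging from a Bounded Number of Arbitrarily Scattered Centres

Claude

*Autonomous unpublished manuscript*

**AMS classifications:** 41A05, 41A63, 62M20, 65D05

**Keywords:** Kriging function, admissible vectors, screening effect, thin plate splines, Matérn kernels, Vecchia approximation.

## Abstract

Wu and Schaback bound the Kriging function by means of admissible vectors with few nonzero entries, constructed where the centres are dense. We ask how much such vectors lose against the true minimum when nothing is assumed about the centres. Take $\phi(r)=r^s$ or a Matérn kernel of smoothness $s/2$, with $s>0$ not an even integer, and predict each point of an arbitrary finite subset of $\mathbb R^n$ from the others. For $k\ge k_0$, the best $k$ centres lose a factor whose geometric mean over the set is at most $\exp(C/k)$, with $C$ and $k_0$ independent of the set. For even $s$, which includes thin plate splines, the bound is $\exp(C\log k/k)$. If $n\ge2$ and $s\ge2$, the exponent cannot be of smaller order than $1/k$, and the loss at a single point is unbounded. The main tool is a stability inequality for arbitrary centres. It also shows that, for these basis functions, the smallest eigenvalue of the interpolation problem is comparable to the smallest leave-one-out Kriging variance, up to a logarithmic factor when $s$ is even.

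## 1 Introduction

Let $\psi(x)=\phi(|x|)$ be a radial basis function on $\mathbb R^n$, and let $\mathbb P_q$ denote the polynomials of degree less than $q$. Interpolation on a finite set $Y$ recovers $f(x)$, $x\notin Y$, by a formula $\sum_{y\in Y}u_yf(y)$. A vector $u$ is *admissible* if this formula is exact on $\mathbb P_q$. The vector belonging to the interpolant attains the minimum in

$$\kappa(x,Y)^2:=\min_{u\text{ admissible}}\Big(\psi(0)-2\sum_y u_y\psi(x-y)+\sum_{y,y'}u_yu_{y'}\psi(y-y')\Big),\tag{1.1}$$

and $\kappa$ is the *Kriging function*. We put $\kappa=\infty$ if no vector is admissible. Throughout, $\psi$ has the generalized Fourier transform

$$\hat\psi(t)=(a^2+|t|^2)^{-\tau},\qquad \tau=\frac{n+s}{2},\quad s>0,\quad a\ge0.\tag{1.2}$$

For $a>0$ this is a Matérn kernel, and any $q\ge0$ is allowed. For $a=0$ it is a multiple of $r^s$, or of $r^s\log r$ if $s\in2\mathbb N$, and we require $q>s/2$.

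Wu and Schaback [18] estimate (1.1) by inserting an admissible vector with a bounded number of nonzero entries, and they compare the result with a power of the local density. One can instead compare it with the minimum itself. This makes sense for centres of any kind, including clusters on many scales and points close to a curve. How much is lost by allowing only $k$ nonzero entries?

Let $X$ be any set of $M$ points. For $x\in X$ put

$$\kappa(x):=\kappa(x,X\setminus\{x\}),\qquad \kappa^{[k]}(x):=\min\{\kappa(x,Y):Y\subset X\setminus\{x\},\ \#Y\le k\}.$$

A quotient of two infinite Kriging functions is read as $1$. Let $\omega(k)=1$ if $s\notin2\mathbb N$, and $\omega(k)=1+\log k$ if $s\in2\mathbb N$. We shall prove

$$\frac1M\sum_{x\in X}\log\frac{\kappa^{[k]}(x)}{\kappa(x)}\le C\,\frac{\omega(k)}k\qquad(k\ge k_0),\tag{1.3}$$

where $C$ and $k_0$ depend only on $n,s,q$. For $n\ge2$ and $s\ge2$ the left-hand side can be as large as $c/k$, and a single term can be arbitrarily large.

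The fact that few centres often suffice is known as the screening effect. Stein [15] studies it for special limiting configurations. Schäfer, Sullivan and Owhadi [13] prove exponential screening for Green's functions of elliptic differential operators, with constants depending on the ratio of separation to fill distance. This is applied in [12] to Vecchia's approximation [17]. Local Lagrange bases for quasi-uniform centres are constructed in [6], and stencils on a fixed set shrinking to a point are analysed in [3]. An algorithm for selecting centres is given in [8]. On well distributed sets the exponential estimates are stronger than (1.3), but we know of no earlier bound of this kind that is free of assumptions on the centres.

The closest results for arbitrary sets concern Whitney's extension problem. Fefferman [4] showed that $C^m$ trace norms are determined, up to a constant, by subsets of bounded size. Fefferman, Israel and Luli [5] showed that Sobolev extension operators cannot in general work with boundedly many data at each point. Inequality (1.3) is an averaged finiteness principle for the Sobolev spaces belonging to (1.2), with a constant that tends to $1$.

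Its proof rests on the inequality

$$\sum_{x\in X}\kappa(x)^2u_x^2\le C\,\omega(M)\sum_{x,y\in X}u_xu_y\psi(x-y)\tag{1.4}$$

for vectors $u$ annihilating $\mathbb P_q$. The classical stability bounds [10], [11] use the separation distance and can be far from sharp for clustered centres. Inequality (1.4) reverses Schaback's uncertainty relation [11], up to the factor $C\omega(M)$, for every set of centres.

Sections 2 and 3 provide analytic and geometric tools. Section 4 proves (1.4), Sections 5 and 6 prove (1.3), and Section 7 treats sharpness.

## 2 Variational formulation and local norms

Constants $C,c>0$ depend only on $n,s,q$ and on fixed auxiliary functions. In particular they do not depend on $a$. Balls $B(x,r)$ are open, and $\theta_\ell:=\theta(\cdot/\ell)$.

Let $V$ be the space of finite real combinations $\lambda=\sum\lambda_x\delta_x$ that annihilate $\mathbb P_q$, and let $V_X$ consist of those supported in $X$. By [18, Theorem 3.6],

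$$\langle\lambda,\mu\rangle:=\sum_{x,y}\lambda_x\mu_y\psi(x-y)=(2\pi)^{-n}\int\hat\lambda\,\overline{\hat\mu}\,\hat\psi\,dt\tag{2.1}$$

is an inner product on $V$. Definition (1.1) says that $1/\kappa(x)$ is the norm of the linear form $\lambda\mapsto\lambda_x$ on $V_X$. If $\kappa(x)=\infty$, this form vanishes, and we read $\kappa(x)\lambda_x$ as $0$. Otherwise let $\lambda^x$ be the element of least norm with coefficient $1$ at $x$. Then

$$\kappa(x)|\mu_x|\le\|\mu\|,\qquad\langle\lambda^x,\mu\rangle=\kappa(x)^2\mu_x\qquad(\mu\in V_X).\tag{2.2}$$

For test functions $g$, open sets $U$ and $\lambda\in V$, define

$$\|g\|_\psi^2:=(2\pi)^{-n}\int|\hat g|^2\hat\psi^{-1}dt,\qquad\|\lambda\|_U:=\sup\{\lambda(g):g\in C_c^\infty(U),\ \|g\|_\psi\le1\}.$$

Fourier transforms of test functions are dense in $L^2(\hat\psi^{-1}dt)$, so $\|\lambda\|_{\mathbb R^n}=\|\lambda\|$. The substitution $g\mapsto\ell^{-s/2}g(\ell\,\cdot)$, $a\mapsto a\ell$ preserves $\|g\|_\psi$. We may therefore normalize any one length to $1$.

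**Lemma 2.3** *If no point lies in more than $J$ of the finitely many open sets $U_i$, then $\sum_i\|\lambda\|_{U_i}^2\le CJ\|\lambda\|^2$.*

*Proof.* Fix an integer $N>\tau$. By Plancherel's theorem, $\|g\|_\psi^2$ is comparable to

$$a^{2\tau}\int g^2\,dy+\iint|\Delta_h^Ng(y)|^2\,|h|^{-n-2\tau}\,dy\,dh,$$

where $\Delta_h^N$ is the $N$-th difference. For $g_i\in C_c^\infty(U_i)$, at most $(N+1)J$ of the numbers $\Delta_h^Ng_i(y)$ are nonzero. Hence $\|\sum g_i\|_\psi^2\le CJ\sum\|g_i\|_\psi^2$, and the assertion follows by duality. □

The next lemma uses the device from [18] of splitting the frequencies at the reciprocal of the relevant length. Let $g^\ell$ be the part of $g$ with frequencies $|t|\le1/\ell$, and put

$$P_\ell(y):=\sum_{|\alpha|<s/2}\frac{D^\alpha g(0)}{\alpha!}y^\alpha+\sum_{|\alpha|=s/2}\frac{D^\alpha g^\ell(0)}{\alpha!}y^\alpha .$$

If $s\notin2\mathbb N$, the second sum is empty and $P_\ell$ does not depend on $\ell$.

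**Lemma 2.4** *Let $g$ be a test function with $\|g\|_\psi\le1$, and let $\theta\in C_c^\infty(B(0,2))$. Then*

$$\|\theta_\ell\,(g-P_\ell)\|_\psi\le C\ \text{ if }a\ell\le1,\qquad\|\theta_\ell\, g\|_\psi\le C\ \text{ if }a\ell\ge1,$$

*where $C$ depends on bounds for finitely many derivatives of $\theta$. The coefficients of $P_\ell-P_{\ell'}$ are at most $C|\log(\ell/\ell')|^{1/2}$ in modulus.*

*Proof.* Take $\ell=1$. For $a\ge1$ use Young's inequality and

$$(a^2+|t|^2)^{1/2}\le(1+|t-t'|)(a^2+|t'|^2)^{1/2}.$$

For $a\le1$, the norm $\|\cdot\|_\psi$ is dominated by the Sobolev norm of $H^\tau$, and $g-g^1$ is bounded in $H^\tau$. By the Cauchy–Schwarz inequality, the derivatives of $g-g^1$ of order below $s/2$ are bounded, and so are those of $g^1$ of each order above $s/2$. Thus $g^1-P_1$ and each of its derivatives are bounded on $B(0,2)$, which gives the first estimate.

The last assertion is the Cauchy–Schwarz inequality on the frequencies between $1/\ell$ and $1/\ell'$. □

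Put $p:=\max(q,\lfloor s/2\rfloor+1)$ and $Q:=\dim\mathbb P_p$. A functional is *balanced* if it annihilates $\mathbb P_p$. Lemma 2.4 gives

$$\|\theta_\ell\lambda\|\le C\|\lambda\|\quad\text{if }\lambda\in V\text{ and }\theta_\ell\lambda\text{ is balanced}.\tag{2.5}$$

## 3 Geometry of finite sets

Every large set contains points whose distances from a suitable origin grow geometrically.

**Lemma 3.1** *For every $K$ there is $J=J(K,n)$ with the following property. Given a point $z_0$ and a set $S$ of $J$ points, there are $z\in\mathbb R^n$ and $x_1,\dots,x_K\in S$ such that $r_i:=|x_i-z|$ satisfy*

$$r_1>0,\qquad r_{i+1}\ge16r_i,\tag{3.2}$$

*and either $z=z_0$, or $z\in S$ and $r_K\le|z-z_0|/4$. In both cases $r_i\le|x_i-z_0|$.*

*Proof.* Sort $S\setminus\{z_0\}$ into the shells $2^j<|y-z_0|\le2^{j+1}$. If at least $5K$ shells are occupied, take $z=z_0$ and one point from every fifth occupied shell.

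Otherwise some shell holds at least $(J-1)/(5K)$ points. Every finite set has a subset with at most $1/32$ of its diameter and at least a fraction $c(n)$ of its points. Applying this $K$ times to the points of that shell gives sets $T_K\supset\dots\supset T_1$, with $\#T_1\ge2$ if $J$ is large. Choose $z\in T_1$ and $x_i\in T_i$ with $|x_i-z|\ge\frac12\operatorname{diam}T_i$. Then (3.2) holds, and $r_K\le 2^j/8$. □

A *ring* is a set $\Omega=\{y:r\le|y-z|\le R\}$ with $0\le r<R$. Its *enlargement* is $\Omega^*=\{y:r/2<|y-z|<2R\}$ if $r>0$, and $\Omega^*=B(z,2R)$ if $r=0$. The ratio $R/r$ is unrestricted.

The next proof combines a greedy choice of disjoint balls, as in [9], with nested nets, as in [7].

**Lemma 3.3** *There is an integer $C_1=C_1(n)$ with the following property. For $1\le k\le M$, every set $X$ of $M$ points is covered by at most $C_1M/k$ rings. Each enlargement contains at most $k$ points of $X$, and no point of $\mathbb R^n$ lies in more than $C_1$ enlargements.*

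*Proof.* We may assume $k<M$. For $x\in X$ let $\rho(x)$ be the radius of the smallest closed ball around $x$ that contains more than $k$ points of $X$. Go through these balls in order of increasing radius, and keep each one that misses those kept before. The set $Z$ of their centres satisfies

$$\#Z\le M/k,\qquad\operatorname{dist}(x,Z)\le2\rho(x)\quad(x\in X).$$

Cover $Z$ by very small balls with disjoint enlargements.

Put $Z_j=Z$ for very negative $j$, and let $Z_j$ be a maximal $2^j$-separated subset of $Z_{j-1}$. Each point of $Z$ is within $2^{j+1}$ of $Z_j$. So every $x\in X\setminus Z$ can be assigned to a pair $(z,j)$ with $z\in Z_j$ and

$$8\cdot2^j\le\operatorname{dist}(x,Z)<16\cdot2^j,\qquad|x-z|\le18\cdot2^j.$$

Then $\rho(x)\ge4\cdot2^j$. We restrict $j$ to a finite interval containing all levels that occur. The sets

$$D(z,j):=\{y:\operatorname{dist}(y,Z)\ge2^{j+1},\ |y-z|\le36\cdot2^j\},\qquad z\in Z_j,$$

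have bounded overlap, since $y$ determines $j$ up to five values and $Z_j$ is $2^j$-separated.

Call $(z,j)$ *crowded* if another point of $Z_j$ lies within $64\cdot2^j$ of $z$. One of these two points is missing from $Z_{j+7}$, and we charge the pair to it. Each point is charged at no more than seven levels, and boundedly often at each. Hence there are at most $C\#Z$ crowded pairs.

If $(z,j)$ is not crowded, the shell

$$S(z,j):=\{y:4\cdot2^j<|y-z|<36\cdot2^j\}$$

lies in $D(z,j)$. The counts $\#(X\cap S(z,j))$ of the uncrowded pairs therefore add up to at most $CM$.

Call a pair *exceptional* if it is crowded or its count exceeds $k$. There are at most $CM/k$ such pairs. The points assigned to one of them are covered by $C$ closed balls of radius $2^j$ centred at such points. The enlargements of these balls lie in $D(z,j)$ and contain at most $k$ points each.

For fixed $z$, the remaining pairs form runs of consecutive levels, and there are at most $CM/k$ runs altogether. Cut each run greedily into blocks of total count at most $k$. Two successive blocks have total count above $k$, so there are at most $CM/k$ blocks. The points assigned to a block $j'\le j\le j''$ lie in the ring around $z$ with radii $8\cdot2^{j'}$ and $18\cdot2^{j''}$. Its enlargement is the union of the shells $S(z,j)$ of the block. The bounded overlap of all enlargements follows from that of the sets $D(z,j)$. □

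## 4 Stability bounds

Fix $\lambda\in V_X$. We shall cut pieces out of $\lambda$ and cancel their moments by linear dependence, as in the multiscale bases of [16]. The resulting functional competes in (1.1), and its norm is controlled by local norms of $\lambda$.

**Lemma 4.1** *Let $x_1,\dots,x_{Q+1}\in X$ have distances $r_i$ from a point $z$ that satisfy (3.2), and put $B_i=B(x_i,r_i/2)$. Assume either that all $ar_i\ge1$, or that all $ar_i\le1$ and $s\notin2\mathbb N$. Then for some $i$*

$$\kappa(x_i)|\lambda_{x_i}|\le C_0\|\lambda\|_{B_i},$$

*where $C_0$ depends only on $n,s,q$.*

*Proof.* Let $z=0$. We may assume that all $\lambda_{x_i}\ne0$, so that $\|\lambda\|_{B_i}>0$. Fix $\varphi\in C_c^\infty(B(0,1/2))$ with $\varphi(0)=1$, and put $\varphi^i=\varphi((\cdot-x_i)/r_i)$. These functions have disjoint supports. There are numbers $c_i$, not all zero, such that $\mu=\sum c_i\varphi^i\lambda$ is balanced.

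Let $\|g\|_\psi\le1$. By Lemma 2.4, a single polynomial $P\in\mathbb P_p$ satisfies $\|\varphi^i(g-P)\|_\psi\le C$ for all $i$. Therefore

$$\mu(g)=\sum_ic_i\lambda(\varphi^i(g-P))\le C\max_i|c_i|\,\|\lambda\|_{B_i}.$$

For an index attaining the maximum, (2.2) gives

$$\kappa(x_i)|c_i\lambda_{x_i}|\le\|\mu\|\le C|c_i|\,\|\lambda\|_{B_i}.\qquad\square$$

For even $s$ the polynomials $P_\ell$ vary with $\ell$. We compensate by averaging cutoff functions over many scales.

**Lemma 4.2** *Let $s\in2\mathbb N$. There is $J=J(n,s,q)$ such that among any $J$ points of $X$ in a ring $\Omega$, one satisfies $\kappa(x)|\lambda_x|\le C\|\lambda\|_{\Omega^*}$.*

*Proof.* Put $K=2^{Q+2}$. Apply Lemma 3.1 with $2K$ in place of $K$ and with the centre of $\Omega$ as $z_0$. Keep $K$ of the points such that either all $ar_i\ge1$ or all $ar_i\le1$, and let $z=0$. In both cases of Lemma 3.1,

$$\{y:r_1/2<|y|<3r_K/2\}\subset\Omega^*.$$

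If all $ar_i\ge1$, Lemma 4.1 applies. Assume therefore that all $ar_i\le1$.

For $i<K$ define the *gap* $G_i=\{j\in\mathbb Z:r_i\le2^j\le r_{i+1}/2\}$. Its size $L_i$ is at least $\frac12\log_2(r_{i+1}/r_i)$. Select a largest gap, retain the side of it that has more gaps, and repeat on that side. This yields $Q+2$ selected gaps. Let $j_0$ belong to the last one. Each selected gap was largest in a run of gaps containing the last one. Hence $|j-j_0|\le2KL_i$ for every $j$ in a selected $G_i$.

Fix $\beta\in C_c^\infty(B(0,2))$ equal to $1$ for $|y|\le1$. For selected $i$ put

$$\chi^i=\frac1{L_i}\sum_{j\in G_i}\beta_{2^j}.$$

Then $\chi^i=1$ for $|y|\le r_i$ and $\chi^i=0$ for $|y|\ge r_{i+1}$. For $\|g\|_\psi\le1$ and $P=P_{2^{j_0}}$ we have

$$\chi^i(g-P)=\frac1{L_i}\sum_{j\in G_i}\beta_{2^j}(g-P_{2^j})+\frac1{L_i}\sum_{|\alpha|=s/2}\ \sum_{j\in G_i}c_{j\alpha}\,y^\alpha\beta_{2^j}.$$

By Lemma 2.4, the first term has norm at most $C$, and $|c_{j\alpha}|\le C\sqrt{L_i}$.

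The functions $f_j=y^\alpha\beta_{2^j}$ have $\hat f_j(t)=2^{j(n+s/2)}\hat f_0(2^jt)$. For $j\ge j'$ and $a2^j\le1$ this gives

$$\int|\hat f_j\hat f_{j'}|\,\hat\psi^{-1}dt\le C2^{-(j-j')(n+s/2)}.$$

Thus $\|\sum_jc_{j\alpha}f_j\|_\psi^2\le C\sum_jc_{j\alpha}^2\le CL_i^2$, and we conclude that $\|\chi^i(g-P)\|_\psi\le C$.

Choose $b_i$ with $\max|b_i|=1$ and $\sum b_i=0$ such that $\theta\lambda$ is balanced, where $\theta=\sum b_i\chi^i$. This is possible because there are $Q+2$ unknowns and $Q+1$ homogeneous equations. The support of $\theta$ lies in $\{r_1\le|y|\le r_K\}\subset\Omega^*$. Since $(\theta\lambda)(g)=\lambda(\theta(g-P))$, we get $\|\theta\lambda\|\le C\|\lambda\|_{\Omega^*}$.

Finally $\theta(x_i)-\theta(x_{i+1})=b_i$, so $|\theta|\ge1/2$ at one of the points. Now apply (2.2) to $\theta\lambda$. □

The following theorem contains (1.4).

**Theorem 4.3** *Let $\psi$ satisfy (1.2). For every finite $X$, every $\lambda\in V_X$, every nonempty $S\subset X$ and every $t>0$,*

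$$\sum_{x\in S}\kappa(x)^2\lambda_x^2\le C\,\omega(\#S)\,\|\lambda\|^2,\tag{4.4}$$

$$\#\{x\in X:\kappa(x)|\lambda_x|\ge t\}\le C_2\,t^{-2}\|\lambda\|^2,\tag{4.5}$$

*where $C$ and $C_2$ depend only on $n,s,q$.*

*Proof.* First let $s\notin2\mathbb N$. For each $x$ with $\lambda_x\ne0$ define

$$\rho_x:=\inf\{r>0:C_0\|\lambda\|_{B(x,r)}\ge\kappa(x)|\lambda_x|\}\in[0,\infty].$$

Let $J$ belong to $K=2Q+1$ in Lemma 3.1. We claim that no point $z_0$ satisfies $|x-z_0|\le\rho_x$ for $J$ different $x$. Otherwise Lemma 3.1 provides $2Q+1$ of these points with $r_i/2<\rho_{x_i}$. For $Q+1$ of them the numbers $ar_i$ lie on the same side of $1$, and Lemma 4.1 contradicts the definition of $\rho_{x_i}$.

In particular, fewer than $J$ radii are infinite, and (2.2) bounds their contribution to (4.4). For the other points, compactness shows that the balls $B(x,\rho_x+\varepsilon)$ still overlap fewer than $J$ times when $\varepsilon$ is small. Lemma 2.3 now gives (4.4), and (4.5) follows.

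Next let $s\in2\mathbb N$. Let $A$ be the set in (4.5), let $N=\#A$, and put $k=2C_1J$ with $J$ from Lemma 4.2. If $N<k$, then (4.5) follows from (2.2).

Otherwise apply Lemma 3.3 to $A$. The rings holding fewer than $J$ points of $A$ cover at most $N/2$ points. Hence at least $N/(2k)$ rings hold $J$ points or more. Each of these has $\|\lambda\|_{\Omega^*}\ge ct$, and Lemma 2.3 gives (4.5). By (4.5), the $j$-th largest of the numbers $\kappa(x)^2\lambda_x^2$ is at most $C_2\|\lambda\|^2/j$. Summation yields (4.4). □

**Corollary 4.6** *Let $V_X\ne\{0\}$. Let $\sigma_{\min}$ be the minimum of $\sum u_xu_y\psi(x-y)$ over the Euclidean unit vectors $u\in\mathbb R^X$ annihilating $\mathbb P_q$. Then*

$$\frac c{\omega(M)}\min_{x\in X}\kappa(x)^2\le\sigma_{\min}\le\min_{x\in X}\kappa(x)^2.$$

*Proof.* The lower bound follows from (4.4). The upper bound, which is the relation of [11], follows by inserting a multiple of $\lambda^x$. □

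## 5 Localization to rings

We now show that the centres outside $\Omega^*$ are of little use to all the points of $\Omega$ taken together. The argument iterates a Caccioppoli inequality on nested sets. This technique is due to Bebendorf and Hackbusch [2], and it was applied to polyharmonic interpolation in [1].

Let $d\ge1$. A finitely supported functional $\mu$ is *$d$-oscillating at scale $\ell$* if it is balanced, is supported in $|y|\le2\ell$, and satisfies $\hat\mu(\gamma/\ell)=0$ for all $\gamma\in\mathbb Z^n$ with $|\gamma|\le d$. Given the support, these are at most $Cd^n$ linear conditions.

**Lemma 5.1** *Let $\mu$ be $d$-oscillating at scale $\ell$.*

*(a) If $\lambda\in V$ and the supports of $\mu$ and $\lambda$ are at least $\delta\ell>0$ apart, then*
$$|\langle\mu,\lambda\rangle|\le C_\delta\, d^{-n}\|\mu\|\,\|\lambda\|.$$

*(b) Let $\theta\in C_c^\infty(B(0,2))$. If $\mu'$, $\theta_\ell\mu$ and $\theta_\ell\mu'$ are also $d$-oscillating at scale $\ell$, then*
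$$|\langle\theta_\ell\mu,\mu'\rangle-\langle\mu,\theta_\ell\mu'\rangle|\le C_\theta\, d^{-1}\|\mu\|\,\|\mu'\|.$$

*Proof.* Take $\ell=1$. Put $w(t)=(1+a^2+|t|^2)^{1/2}$, so that $w(t)\le(1+|t-t'|)w(t')$. For $\sigma\ge0$ let $[\mu]_\sigma=\|\hat\mu\,w^{-\tau-\sigma}\|_{L^2}$. Clearly $[\lambda]_0\le C\|\lambda\|$ on $V$.

Choose $\chi\in C_c^\infty(B(0,3))$ equal to $1$ for $|y|\le2$. Multiplying either $\mu$ or its $2\pi$-periodization by $\chi$ gives $\mu$. Hence

$$(2\pi)^n\hat\mu=\hat\chi*\hat\mu=\sum_{\gamma\in\mathbb Z^n}\hat\mu(\gamma)\hat\chi(\cdot-\gamma).$$

By Schur's test, applied to both formulas, $[\mu]_\sigma^2$ is comparable to $\sum_\gamma|\hat\mu(\gamma)|^2w(\gamma)^{-2\tau-2\sigma}$. Consequently

$$[\mu]_\sigma\le C_\sigma d^{-\sigma}\|\mu\|.\tag{5.2}$$

Let $m(t)=\zeta(a^2+|t|^2)\hat\psi(t)$, where $\zeta$ is smooth, $0\le\zeta\le1$, $\zeta=0$ on $[0,\frac12]$ and $\zeta=1$ on $[1,\infty)$. Then $|D^\alpha m|\le C_\alpha w^{-2\tau-|\alpha|}$, uniformly in $a$.

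The difference $\hat\psi-m$ vanishes unless $a\le1$ and $|t|\le1$. In that range $|\hat\mu(t)|\le C|t|^p[\mu]_n$, because $\hat\mu$ has a zero of order $p$ and the convolution formula bounds its derivatives. Since $2p>s$, replacing $\hat\psi$ by $m$ in (2.1) changes $\langle\mu,\lambda\rangle$ by at most $Cd^{-n}\|\mu\|\|\lambda\|$, for every $\lambda\in V$. In view of (2.5), it suffices to prove (a) and (b) for the kernel $\psi_1$ with $\hat\psi_1=m$.

For (a), take $\eta\in C_c^\infty(B(0,\delta))$ equal to $1$ near $0$. By the separation of the supports we may replace $\psi_1$ by $(1-\eta)\psi_1$, whose transform is $m-(2\pi)^{-n}\hat\eta*m$. All moments of $\hat\eta$ of positive order vanish, so Taylor's formula bounds this transform by $Cw^{-2\tau-n}$. The pairing is thus at most $C[\mu]_n[\lambda]_0$.

The difference in (b) equals

$$(2\pi)^{-2n}\iint\hat\theta(t-t')\,(m(t)-m(t'))\,\hat\mu(t')\,\overline{\hat\mu'(t)}\,dt'\,dt .$$

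Here $|m(t)-m(t')|\le C(1+|t-t'|)^Cw(t')^{-\tau}w(t)^{-\tau-1}$, so Young's inequality gives the bound $C[\mu]_0[\mu']_1$. In both cases (5.2) finishes the proof. □

**Theorem 5.3** *Let $\Omega$ be a ring that meets $X$, and let $Y=X\cap\Omega^*$. Then*

$$\sum_{x\in X\cap\Omega}\Big(1-\frac{\kappa(x)^2}{\kappa(x,Y\setminus\{x\})^2}\Big)\le C\,\omega(\#Y).$$

*Proof.* Let $W$ be the orthogonal complement of $V_Y$ in $V_X$. For $x\in Y$, the form $\lambda\mapsto\lambda_x$ has squared norm $\kappa(x)^{-2}-\kappa(x,Y\setminus\{x\})^{-2}$ on $W$. The sum in question is therefore the trace on $W$ of the quadratic form

$$F(\lambda)=\sum_{x\in X\cap\Omega}\kappa(x)^2\lambda_x^2.$$

By (4.4), its eigenvalues are at most $C\omega(\#Y)$. For each integer $d\ge1$ we shall find a subspace of $W$ of codimension at most $Cd^n$ on which

$$F(\lambda)\le C\,\omega(\#Y)\,d^{-2n}\|\lambda\|^2.\tag{5.4}$$

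The minimax principle then bounds the $j$-th largest eigenvalue by $C\omega(\#Y)j^{-2}$, which proves the theorem.

Let $\Omega$ have centre $0$ and radii $r<R$. Fix a smooth partition $1=\theta^-+\theta^0+\theta^+$, where $\theta^-=0$ for $|y|\ge4/3$, $\theta^+=0$ for $|y|\le5/3$, and $\theta^0$ has compact support in the shell $1<|y|<2$. Choose smooth $\theta^1,\dots,\theta^n$ with compact support in the same shell, such that $\theta^{i+1}=1$ near the support of $\theta^i$.

Let $\ell=R$, or $\ell=r/2$ if $r>0$. The shell $\ell<|y|<2\ell$ lies in $\Omega^*$. For $\lambda\in W$ put $\mu_i=\theta^i_\ell\lambda$, and require all $\mu_i$ and $\theta^i_\ell\mu_i$ to be $d$-oscillating at scale $\ell$. Then $\theta_\ell^i\mu_i$ lies in $V_Y$, so it is orthogonal to $\lambda$. Since $\theta^i_\ell\mu_{i+1}=\mu_i$, we obtain

$$\|\mu_i\|^2=\big(\langle\mu_i,\theta^i_\ell\mu_{i+1}\rangle-\langle\theta^i_\ell\mu_i,\mu_{i+1}\rangle\big)-\langle\theta^i_\ell\mu_i,\lambda-\mu_{i+1}\rangle .$$

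Lemma 5.1 and (2.5) give

$$\|\mu_i\|\le Cd^{-1}\|\mu_{i+1}\|+Cd^{-n}\|\lambda\|\quad(i<n),\qquad\|\mu_n\|\le C\|\lambda\|.$$

It follows that

$$\|\theta^0_\ell\lambda\|\le Cd^{-n}\|\lambda\|.\tag{5.5}$$

Now decompose

$$\lambda=\theta^-_{r/2}\lambda+\theta^0_{r/2}\lambda+\mu+\theta^0_R\lambda+\theta^+_R\lambda,\qquad\mu:=\theta^+_{r/2}\theta^-_R\lambda .$$

If $r=0$, omit the first two terms and the factor $\theta^+_{r/2}$. Require in addition that the first term be $d$-oscillating at scale $r/2$, and that $\mu$ be $d$-oscillating at scale $R$. In total we have imposed at most $Cd^n$ conditions on $\lambda$.

The first four terms are balanced, and the first three add up to $\theta_R^-\lambda$. So all five lie in $V$, and by (2.5) they have norm at most $C\|\lambda\|$. Since $\mu\in V_Y$, we have $\langle\mu,\lambda\rangle=0$. Estimate the products of $\mu$ with the first and fifth terms by Lemma 5.1(a), and those with the second and fourth by (5.5). This gives $\|\mu\|\le Cd^{-n}\|\lambda\|$.

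Finally $\mu$ agrees with $\lambda$ on $\Omega$, so $F(\lambda)=F(\mu)$. Applying (4.4) to $\mu$ yields (5.4). □

## 6 Bounds for few centres

For $k\le M$, cover $X$ by the rings of Lemma 3.3. For each $x$ choose a ring containing it, and let $Y_x$ consist of the other points of $X$ in its enlargement. For $k>M$ let $Y_x=X\setminus\{x\}$. Summing Theorem 5.3 over the rings gives the following result.

**Theorem 6.1** *For every set $X$ of $M$ points and every $k\ge1$ there are sets $Y_x\subset X\setminus\{x\}$ of at most $k$ points, depending only on $X$ and $k$, such that*

$$\frac1M\sum_{x\in X}\Big(1-\frac{\kappa(x)^2}{\kappa(x,Y_x)^2}\Big)\le C\,\frac{\omega(k)}k$$

*for every basis function (1.2), with $C=C(n,s,q)$.* □

Thus a purely geometric choice of centres is nearly optimal at most points. To control the remaining points we remove centres one at a time.

**Lemma 6.2** *If $k\ge 2C_2$, then $\kappa^{[k]}(x)\le e^{C_2}\kappa^{[2k]}(x)$ for every $x\in X$.*

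*Proof.* Let $\#Y=l>k$ and $\kappa(x,Y)<\infty$. In this paragraph, the notation of (2.2) refers to the set $Y\cup\{x\}$. By (4.5), some $y\in Y$ has a coefficient $u=\lambda^x_y$ with

$$\varepsilon:=\frac{\kappa(y)^2u^2}{\kappa(x)^2}\le\frac{C_2}l\le\frac12 .$$

If $u=0$, then $y$ can be dropped at no cost. Otherwise consider $\lambda^x-u\lambda^y$, which has no mass at $y$. By (2.2),

$$\kappa(x)^2\lambda^y_x=\langle\lambda^x,\lambda^y\rangle=\kappa(y)^2u.$$

So this functional has coefficient $1-\varepsilon$ at $x$ and squared norm $(1-\varepsilon)\kappa(x)^2$. In either case

$$\kappa(x,Y\setminus\{y\})^2\le(1-\varepsilon)^{-1}\kappa(x,Y)^2\le e^{2C_2/l}\kappa(x,Y)^2 .$$

Start from an optimal set of at most $2k$ centres and repeat this step at most $k$ times. □

**Theorem 6.3** *Let $\psi$ satisfy (1.2), with $q>s/2$ if $a=0$. There are $C$ and $k_0$, depending only on $n,s,q$, such that (1.3) holds for every finite set $X\subset\mathbb R^n$ and every $k\ge k_0$.*

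*Proof.* Take $k_0\ge2C_2$. Points with $\kappa(x)=\infty$ contribute nothing. For the other points and $l\ge k_0$, Lemma 6.2 shows that $\kappa^{[l]}(x)$ is finite and that $v=\kappa^{[l]}(x)/\kappa^{[2l]}(x)$ lies in $[1,e^{C_2}]$. Hence

$$\log v\le C(1-v^{-2})\le C\Big(1-\frac{\kappa(x)^2}{\kappa^{[l]}(x)^2}\Big).$$

By Theorem 6.1, the mean of the right-hand side over $X$ is at most $C\omega(l)/l$. Sum over $l=k,2k,4k,\dots$, and note that $\kappa^{[l]}=\kappa$ for $l\ge M$. □

**Corollary 6.4** *Under the same assumptions, every finite set can be numbered so that each $x_i$ has a set $Y_i$ of at most $k$ predecessors with*

$$e_i:=\log\frac{\kappa(x_i,Y_i)}{\kappa(x_i,\{x_1,\dots,x_{i-1}\})}\le C\,\frac{\omega(k)}k .$$

*For a uniformly random numbering and optimal sets $Y_i$, the expectation of each $e_i$ obeys the same bound.*

*Proof.* Let $x_M$ be a point whose term in (1.3) does not exceed the mean. Remove it and repeat. In a random numbering, $x_i$ is uniformly distributed given the set $\{x_1,\dots,x_i\}$, and (1.3) applies to that set. □

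**Remark.** For a Gaussian Matérn field and $q=0$, the sum $\sum e_i$ is the Kullback–Leibler divergence of the true distribution on $X$ from Vecchia's approximation with conditioning sets $Y_i$. Hence a number of neighbours depending only on $\varepsilon$, $n$ and $s$ gives divergence at most $\varepsilon$ per observation, for every design and every length scale.

## 7 Special distributions of centres

Centres very close to a line show the limits of these estimates. Nearly collinear points also underlie the example in [5].

**Theorem 7.1** *Let $n\ge2$ and $s\ge2$. For all integers $k,L\ge1$ there is a set of at most $CL$ points, one of which satisfies*

$$\kappa(x)<\infty,\qquad\kappa^{[k]}(x)\ge c\sqrt{L/k}\ \kappa(x).$$

*In particular, for every $k$ the left-hand side of (1.3) is at least $c/k$ for some set $X$.*

*Proof.* First let $a=0$, so that $q\ge2$. We work in a coordinate plane with variables $(\eta,\xi)$. Put $b=q(q+1)$, and let $\xi_i$ be the remainder of $i$ modulo $q$. Take

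$$x=(0,1),\qquad y_i=(i,\varepsilon\xi_i),\quad1\le i\le Lb,$$

with $\varepsilon>0$ small.

These points are $1$-separated. By Lemma 2.3, the quadratic expression in (1.1) is at least $c\sum u_i^2$ for admissible $u$. Exactness for $\xi^{q-1}$ means that $\sum u_i\xi_i^{q-1}=\varepsilon^{1-q}$. If $u$ has at most $k$ nonzero entries, the Cauchy–Schwarz inequality gives

$$\kappa^{[k]}(x)^2\ge c\,\varepsilon^{2-2q}/k.\tag{7.2}$$

For an upper bound on $\kappa(x)$, consider the space $\Pi$ spanned by $\eta^q$ and the polynomials in $\eta,\xi$ of degree below $q$. An element of $\Pi$ that vanishes at $(i,\xi_i)$ for $1\le i\le b$ has $q+1$ zeros on each of $q$ horizontal lines, so it is zero. Hence there is $v\in\mathbb R^b$ such that $\sum v_iP(i,\xi_i)$ is the coefficient of the monomial $\xi^{q-1}$ in $P$, for all $P\in\Pi$. In particular, $\hat v(t)=\sum_jv_je^{-\mathrm ijt}$ has a zero of order at least $q+1$ at $0$.

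For polynomials of degree below $q$, this coefficient is invariant under translation. It is therefore also produced by the average $\bar v\in\mathbb R^{Lb}$ of the shifts of $v$ by $0,b,\dots,(L-1)b$.

A vector $u$ is admissible if and only if $\sum u_iP(i,\xi_i)=P(0,1/\varepsilon)$ for all $P$ of degree below $q$. The vector $\varepsilon^{1-q}\bar v$ satisfies these equations up to an error $O(\varepsilon^{2-q})$, which can be corrected on the first $b$ points. Thus there are admissible vectors with $\varepsilon^{q-1}u\to\bar v$ as $\varepsilon\to0$.

Use the continuity of $\psi$, and integrate (2.1) over the frequencies orthogonal to the line. This gives

$$\limsup_{\varepsilon\to0}\varepsilon^{2q-2}\kappa(x)^2\le\Big\|\sum_i\bar v_i\delta_{(i,0)}\Big\|^2=C\int_{\mathbb R}\frac{|\hat v(t)|^2}{|t|^{1+s}}\,\Big|\frac1L\sum_{l=0}^{L-1}e^{\mathrm ilbt}\Big|^2dt\le\frac CL .$$

The last step holds because $|\hat v(t)|^2|t|^{-1-s}$ has a bounded $2\pi/b$-periodization. Together with (7.2), this proves the first assertion for $a=0$.

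For $a>0$ we pass to the flat limit (compare [14]). As $a\downarrow0$, the squared norm (2.1) increases to $(2\pi)^{-n}\int|\hat\lambda|^2|t|^{-n-s}dt$. For $\lambda\in V$, this limit is finite exactly when $\lambda$ is balanced. Minima of increasing, continuous, coercive functions on a finite-dimensional affine space converge to the minimum of their limit. So each $\kappa(x,Y)$ tends to its value for $a=0$ with $p$ in place of $q$. The example for order $p\ge2$ therefore works for small $a$, and after a dilation it works for every $a>0$.

The second assertion follows by taking $L$ to be a large fixed multiple of $k$. □

For $n\ge2$ and $s>2$ with $s\notin2\mathbb N$, the worst average loss thus has exact order $1/k$. This covers $\phi(r)=r^3,r^5,\dots$ and the Matérn kernels of smoothness $3/2,5/2,\dots$. For thin plate splines in the plane it lies between $c/k$ and $C\log k/k$.

**Remarks.**

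- The $k$ nearest neighbours cannot replace the selected centres. Take $\phi(r)=r^3$, $n=q=2$, $k\ge2$ and $x_j=(3^{-j},\varepsilon^j)$ for $1\le j\le M$, and let $\varepsilon\to0$. For $2\le j\le M-k$, the nearest neighbours of $x_j$ are $x_{j+1},\dots,x_{j+k}$. Exactness for the second coordinate forces a weight of modulus at least $1/(k\varepsilon)$, so their Kriging function tends to infinity by Lemma 2.3. The barycentric coordinates of $x_j$ with respect to $x_{j-1},x_{j+1},x_{j+2}$ stay bounded, and so does $\kappa(x_j)$.
- Theorem 4.3 and Corollary 4.6 are unaffected by passing to an equivalent norm. With adjusted constants they hold whenever $\hat\psi$ lies between two positive multiples of (1.2).
- We do not know whether the logarithms for even $s$ are necessary, and we have not determined the best order in (1.3) for $n=1$ or $s<2$. Gaussians and multiquadrics are not covered, since the number of moments cancelled in Section 4 grows with the smoothness.
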